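\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\floatname{algorithm}{Method}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{On the worst-case convergence of maximum residual block Kaczmarz methods with full memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For consistent linear systems split into $t$ row blocks, Sun and Qin bounded the convergence factor of the maximum residual block Kaczmarz method by $1-\mu/(t-1)$, where $\mu=\sigma_{\min}^2(A)/\beta$ and $\beta$ is the upper paving bound. We determine how far this factor improves when each iterate minimizes the error over all directions generated so far. For averaged steps and one block, this is the conjugate gradient idea, and it replaces $\mu$ by $\sqrt\mu$. We prove that this acceleration is lost for $t\ge2$ with averaged steps, and for $t\ge3$, but not $t=2$, with exact block projections. When it is lost, the worst-case factor over all dimensions and partitions is $1-(1+o(1))\mu/\Lambda_t$ for fixed $t$ as $\mu\to0$. The constant $\Lambda_t$ is explicit and lies within $1/8$ of $(\sqrt t-1)^2$. A second construction shows that, for the same $t$ and small $\mu$, the factor is still $1-\Theta(\mu/t)$ on square nonsingular systems.
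\end{abstract}

\section{Introduction}\label{sec:1}

Consider a consistent linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,
\end{equation}
with least-norm solution $x_\star=A^\dagger b$. The Kaczmarz method \cite{kaczmarz} solves it by enforcing one equation at a time through an orthogonal projection. The equation may be chosen cyclically, at random \cite{sv}, or according to the size of its residual \cite{ansorge,nutini,baiwu}. Block versions either project onto several equations at once \cite{nt} or take an extrapolated average of the single projections \cite{necoara}.

Sun and Qin \cite{sunqin} fix a partition of the rows into blocks $A_1,\dots,A_t$ and always work on the block with the largest residual. Their maximum residual block Kaczmarz (MRBK) method projects onto the solution set of this block. Their maximum residual average block Kaczmarz (MRABK) method moves along $A_i^T(b_i-A_ix_k)$. For the squared error of the MRBK method they prove the convergence factor
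\begin{equation}\label{eq:sq}
1-\frac{\mu}{t-1},\qquad \mu=\frac{\sigma_{\min}^2(A)}{\beta},\quad \beta=\max_i\|A_i\|^2 .
\end{equation}
They state the same factor for the MRABK method with relaxation parameter $1$, and they ask for a better step size.

Both steps already minimize the error on their search line. The usual way to improve such a step is to add earlier directions to the search space. Rieger \cite{rieger} did so for the cyclic and randomized Kaczmarz methods, extending the line search of Gearhart and Koshy \cite{gk}. Hegland and Rieger \cite{hr} identified the cyclic version as a Krylov subspace method. Adaptive heavy ball momentum \cite{zeng} keeps one earlier step, and longer memories are studied in \cite{sunhanxie,wang}. For $t=1$, the MRABK method with full memory is Craig's form of the conjugate gradient method \cite{craig}, which needs $O(\mu^{-1/2})$ iterations per digit. One might therefore expect memory to improve \eqref{eq:sq} substantially.

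The closest negative result known to us is due to Knyazev and Lashuk \cite{kl}. They showed that flexible conjugate gradients can be as slow as steepest descent if an adversary supplies a new preconditioner at every step. Kuruzov, Dorofeev and Gasnikov \cite{kdg} constructed smooth strongly convex functions on which exact subspace minimization with certain memories is not accelerated. Our examples share with these works the idea of prescribing the trajectory first. Here, however, the problem is linear, only $t$ fixed operators are available, and the residual decides which one is used. In the positive direction, bundle-level methods converge linearly on piecewise smooth convex functions with quadratic growth \cite{zs}, and they can be accelerated by evaluating gradients at averaged points \cite{apex}. The function $\max_i\|b_i-A_ix\|^2$ belongs to this class, but these results do not determine the speed of error minimization.

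In this paper we determine that speed. We call the two methods with full memory FM-MRBK and FM-MRABK, and we put
\begin{equation}\label{eq:Lambda}
\Lambda_t=\max_{1\le s\le t}(t-s)\eta_s,\qquad \eta_1=\frac14,\qquad \eta_s=1-\frac1s\quad(s\ge2).
\end{equation}
For FM-MRABK with $t\ge2$ and for FM-MRBK with $t\ge3$, we prove three statements.
\begin{enumerate}
\item For every $\mu<1/4$ there are systems on which the squared error is multiplied by exactly $1-\mu/\Lambda_t$ in each of any prescribed number of iterations.
\item The constant $\Lambda_t$ is best possible for fixed $t$ as $\mu\to0$.
\item For small $\mu$, the worst-case factor on square nonsingular systems is still $1-\Theta(\mu/t)$.
\end{enumerate}
In the remaining case with $t\geq 2$, FM-MRBK with two blocks, we prove that the factor is $1-\Theta(\sqrt\mu)$ for small $\mu$. Outside this case, full memory essentially replaces $t-1$ in \eqref{eq:sq} by $(\sqrt t-1)^2$ and achieves nothing more. Like \eqref{eq:sq}, these results concern the worst case over all fixed partitions. A full-memory method stops after at most $\operatorname{rank}A$ steps, so the dimension of our examples must grow with the number of iterations.

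Section \ref{sec:2} defines the methods and proves the upper bounds. Section \ref{sec:3} gives the matching lower bound and compares the convergence factors. Section \ref{sec:4} treats nonsingular systems, and Section \ref{sec:5} concludes.

\textbf{Notation and basic assumptions:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}(A)$ for the smallest nonzero singular value, and $\preceq$ for the semidefinite order. The blocks of $A$ and $b$ are $A_i$ and $b_i$. The initial vector lies in $\mathcal R(A^T)$. The errors and steps are $e_k=x_\star-x_k$ and $d_k=x_{k+1}-x_k$. Ties between blocks may be broken arbitrarily, and a method that reaches $x_\star$ stays there. Coordinate vectors are denoted by $v_0,v_1,\dots$.

\section{Maximum residual block Kaczmarz methods with full memory}\label{sec:2}

Method \ref{alg:1} uses the selection rule and the directions $g_k$ of \cite{sunqin}. In both variants $\gamma_k=g_k^Te_k$, which is positive unless $e_k=0$. By induction, $x_{k+1}$ is the point of $x_0+\spn\{g_0,\dots,g_k\}$ nearest to $x_\star$. Skipping the orthogonalization gives back the MRBK method and the MRABK method with relaxation parameter $1$.

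\begin{algorithm}
\caption{the FM-MRBK and FM-MRABK methods}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input:} blocks $(A_i,b_i)_{i=1}^t$, $N$, $x_0$.\quad \textbf{Output:} $x_N$.
\STATE 1: \textbf{for} $k=0,1,\dots,N-1$ \textbf{do}
\STATE 2: Choose $i_k$ maximizing $\|b_i-A_ix_k\|$, and put $r=b_{i_k}-A_{i_k}x_k$
\STATE 3: FM-MRBK: $g_k=A_{i_k}^\dagger r$, $\gamma_k=\|g_k\|^2$;\quad FM-MRABK: $g_k=A_{i_k}^Tr$, $\gamma_k=\|r\|^2$
\STATE 4: Let $\hat g_k$ be the component of $g_k$ orthogonal to $g_0,\dots,g_{k-1}$
\STATE 5: Set $x_{k+1}=x_k+\gamma_k\hat g_k/\|\hat g_k\|^2$
\STATE 6: \textbf{end for}
\end{algorithmic}
\end{algorithm}

\begin{definition}
Let $\mathcal S(t,\mu)$ be the class of consistent systems of any size, with a partition into $t$ blocks and an initial vector $x_0\ne x_\star$, such that $\sigma_{\min}^2(A)\ge\mu\beta$. The \emph{worst-case factor} of a method is
$$\rho(t,\mu)=\limsup_{k\to\infty}\Big(\sup_{\mathcal S(t,\mu)}\frac{\|e_k\|^2}{\|e_0\|^2}\Big)^{1/k}.$$
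\end{definition}

In this section we scale the system so that $\beta=1$. Put $H_i=A_i^\dagger A_i$ for FM-MRBK and $H_i=A_i^TA_i$ for FM-MRABK. Then $A_i^TA_i\preceq H_i\preceq I$ and $g_k=H_{i_k}e_k$. The steps $d_k$ are mutually orthogonal, and
\begin{equation}\label{eq:orth}
e_k^Te_l=\|e_l\|^2,\qquad e_k^TH_{i_k}e_l=0\qquad(l>k).
\end{equation}
In particular, the errors at which block $i$ is selected are mutually $H_i$-orthogonal. Let $\nu_k=(e_k^TH_{i_k}e_k)^{1/2}$. Since $\nu_k^2=g_k^Td_k$ and $\|g_k\|\le\nu_k$, we have
\begin{equation}\label{eq:nu}
\max_i\|A_ie_k\|\le\nu_k\le\|d_k\|.
\end{equation}
As $e_k\in\mathcal R(A^T)$, this gives the elementary estimate
\begin{equation}\label{eq:basic}
\|e_{k+1}\|^2\le(1-\mu/t)\|e_k\|^2 .
\end{equation}

Two effects improve \eqref{eq:basic}. If only $s$ blocks are in use during a stretch of iterations, memory lengthens the steps, and this produces the factor $\eta_s$. The residuals of these $s$ blocks also nearly cancel when the iterates are averaged, and this produces the factor $t-s$. We begin with the first effect.

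\begin{lemma}\label{lem:eta}
Let $J$ be an interval of iterations in which exactly $s$ different blocks are selected. Let $J'$ be obtained from $J$ by deleting the first selection of each of them. Then, for both methods,
$$\sum_{k\in J'}\nu_k^2\le\eta_s\sum_{k\in J}\|d_k\|^2 .$$
\end{lemma}

\begin{proof}
Fix $\theta\in[1/2,1)$ and put $\tau=-(1-\theta)/\theta\in[-1,0)$. Let block $i$ be selected in $J$ at the iterations $k_0<k_1<\dots<k_r$. Write $H=H_i$ and $T=\{k_1,\dots,k_r\}$. Put $h_0=e_{k_0}$, and for $1\le j\le r$ put $h_j=e_{k_j+1}$ and
$$z_j=e_{k_j}-\theta(h_j-\tau h_{j-1})=\theta d_{k_j}-(1-\theta)(h_{j-1}-e_{k_j}).$$
The vector $h_{j-1}-e_{k_j}$ is the sum of the $d_l$ over $k_{j-1}<l<k_j$ if $j\ge2$, and over $k_0\le l<k_1$ if $j=1$. Hence the $z_j$ are mutually orthogonal, and
\begin{equation}\label{eq:z}
\sum_{j=1}^r\|z_j\|^2\le\theta^2\sum_{l\in T}\|d_l\|^2+(1-\theta)^2\sum_{l\in J\setminus T}\|d_l\|^2 .
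\end{equation}

Let $1\le a\le r$. For $j>a$, the vector $z_j$ is a combination of errors $e_l$ with $l>k_a$, so $e_{k_a}^THz_j=0$. Moreover,
$$\sum_{j=1}^a\tau^{a-j}z_j=\sum_{j=1}^a\tau^{a-j}e_{k_j}-\theta(h_a-\tau^ah_0).$$
By \eqref{eq:orth}, every term on the right other than $e_{k_a}$ is $H$-orthogonal to $e_{k_a}$. With $W_{aj}=\tau^{|a-j|}$ we obtain
$$\sum_{k\in T}\nu_k^2=\sum_{a,j=1}^rW_{aj}\,e_{k_a}^THz_j .$$
The matrix $W$ is positive semidefinite because $|\tau|\le1$. The Cauchy--Schwarz inequality for $W\otimes H$, together with $W\otimes H\preceq W\otimes I$, gives
$$\Big(\sum_{k\in T}\nu_k^2\Big)^2\le\Big(\sum_{a,j}W_{aj}e_{k_a}^THe_{k_j}\Big)\Big(\sum_{a,j}W_{aj}z_a^Tz_j\Big)=\sum_{k\in T}\nu_k^2\,\sum_j\|z_j\|^2 .$$
So $\sum_{k\in T}\nu_k^2$ is bounded by the right side of \eqref{eq:z}.

Add these bounds over the $s$ blocks. Each $\|d_l\|^2$ receives a coefficient of at most $\theta^2+(s-1)(1-\theta)^2$. This equals $\eta_s$ if we take $\theta=1/2$ for $s=1$ and $\theta=1-1/s$ for $s\ge2$.
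\end{proof}

\begin{theorem}\label{thm:upper}
Let $t\ge2$ and $\ell\ge2$ be integers, and put $L=\ell^4t^2$. On every system in $\mathcal S(t,\mu)$, both methods satisfy
\begin{equation}\label{eq:upper}
\|e_{k+L}\|^2\le\left(1+\Big(\frac{\ell-1}{\ell+6}\Big)^2\frac{L\mu}{\Lambda_t}\right)^{-1}\|e_k\|^2,\qquad k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Assume $e_{k+L}\ne0$, and put
$$D=\|e_k\|^2-\|e_{k+L}\|^2=\sum_{l=k}^{k+L-1}\|d_l\|^2 .$$
Cut these $L$ iterations into intervals $J$ of length $\ell t$. Let $S_J$ be the set of blocks selected in $J$, let $J'$ be as in Lemma \ref{lem:eta}, and put
$$w_J=\sum_{l\in J'}e_l,\qquad w=\sum_Jw_J .$$
The sum $w$ has at least $L(1-1/\ell)$ terms. Taking its inner product with $e_{k+L}$ and using \eqref{eq:orth}, we find
\begin{equation}\label{eq:Awlow}
\|Aw\|\ge\sqrt\mu\,\|w\|\ge\sqrt\mu\,L(1-1/\ell)\|e_{k+L}\|.
\end{equation}

Write $A_iw=y_i+y_i'$, where $y_i$ collects the terms $A_iw_J$ with $i\notin S_J$ and $y_i'$ collects those with $i\in S_J$. Each $y_i$ is a sum of at most $L$ vectors $A_ie_l$. By \eqref{eq:nu} and Lemma \ref{lem:eta},
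$$\sum_i\|y_i\|^2\le L\sum_J(t-|S_J|)\sum_{l\in J'}\nu_l^2\le L\Lambda_tD .$$

To estimate $y_i'$, choose in every $J$ with $i\in S_J$ an iteration $j(J)$ at which $i$ is selected. Then
$$w_J=|J'|\,e_{j(J)}+\sum_{l\in J}n_ld_l\qquad\text{with}\quad |n_l|\le\ell t .$$
The vectors $e_{j(J)}$ are $H_i$-orthogonal and the steps are orthogonal. Since $A_i^TA_i\preceq H_i\preceq I$, it follows that
$$\|y_i'\|\le\ell t\Big(\sum_{J:\,i\in S_J}\nu_{j(J)}^2\Big)^{1/2}+\ell t\sqrt D\le2\ell t\sqrt D .$$
Now $\ell t=\sqrt L/\ell$ and $\Lambda_t\ge(t-1)/4\ge t/8$. Therefore
$$\|Aw\|\le\sqrt{L\Lambda_tD}+2\ell t\sqrt{tD}\le(1+6/\ell)\sqrt{L\Lambda_tD}.$$
Comparing this with \eqref{eq:Awlow} proves \eqref{eq:upper}.
\end{proof}

With two blocks and exact projections, neither block can be left out for long. This leads to a much better rate.

\begin{theorem}\label{thm:two}
On every system in $\mathcal S(2,\mu)$, the FM-MRBK method satisfies
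$$\|e_{k+2B}\|^2\le(1+\mu B^2/3)^{-1}\|e_k\|^2$$
for all even $k$ and all integers $B\ge1$. In particular, $2\lceil3/\sqrt\mu\,\rceil$ iterations from an even index halve the error.
\end{theorem}

\begin{proof}
Assume $e_{k+2B}\ne0$. Put
$$E_j=\spn\{e_0,g_0,\dots,g_{j-1}\},\qquad \delta_i(j)=\dim(E_j+H_iE_j)-\dim E_j .$$
For $j<k+2B$ we have $g_j\notin E_j$. Otherwise $g_j^Te_j>0$ would give $e_j\in\spn\{g_0,\dots,g_j\}$, and hence $e_{j+1}=0$. So $\dim E_j$ grows by one at each step.

If $i=i_j$, then $H_ig_j=g_j\in H_iE_j$, because $H_i$ is a projector. Thus $\delta_i$ decreases by one. For the other block, $\delta_i$ increases by at most one. Since $\delta_i(0)\le1$ and $\delta_i\ge0$, the numbers of selections of the two blocks never differ by more than one. Hence each pair of iterations $\{2j,2j+1\}$ uses both blocks.

Let $w_i$ be the sum of the $B$ errors $e_l$ with $k\le l<k+2B$ and $i_l=i$. Put $w=(w_1+w_2)/2$ and $D=\|e_k\|^2-\|e_{k+2B}\|^2$. By \eqref{eq:orth} and \eqref{eq:nu},
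$$\|A_1w_1\|^2+\|A_2w_2\|^2\le D .$$
The vector $w_1-w_2$ is a signed sum of distinct steps, so $\|w-w_i\|\le\sqrt D/2$. Consequently
$$\sqrt\mu\,B\|e_{k+2B}\|\le\|Aw\|\le\sqrt D+\sqrt{D/2}\le\sqrt{3D},$$
which is the assertion.
\end{proof}

\section{Lower bound for consistent systems}\label{sec:3}

In all our examples the method finds one coordinate of the solution per iteration. The following lemma gives a criterion for this.

\begin{lemma}\label{lem:tri}
Let $A$ have full column rank, $x_0=0$ and $x_\star=\sum_j\xi_jv_j$. Put $\hat e_k=\sum_{j\ge k}\xi_jv_j$. Suppose that for every $k<N$:
\begin{enumerate}
\item[(i)] $A\hat e_k$ has a unique block of largest norm;
\item[(ii)] this block has exactly one nonzero entry, and the corresponding row of $A$ lies in $\spn\{v_0,\dots,v_k\}$.
\end{enumerate}
Then FM-MRABK has $e_k=\hat e_k$ for $k\le N$. The same holds for FM-MRBK if the rows within each block are mutually orthogonal.
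\end{lemma}

\begin{proof}
Suppose that $e_k=\hat e_k$ and that $g_0,\dots,g_{k-1}$ span the same space as $v_0,\dots,v_{k-1}$. Under either hypothesis, $g_k$ is a nonzero multiple of the row in (ii). That row is not orthogonal to $\hat e_k$, so its $v_k$-component is nonzero. Hence the next search space is $\spn\{v_0,\dots,v_k\}$, and $e_{k+1}=\hat e_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $t\ge2$, $0<\mu<1/4$ and $N\ge t$. There is a system in $\mathcal S(t,\mu)$ on which the FM-MRABK method meets no ties in its first $N$ iterations and satisfies
$$\|e_k\|^2=\Big(1-\frac{\mu}{\Lambda_t}\Big)^k\|e_0\|^2,\qquad 0\le k\le N .$$
If $t\ge3$, the FM-MRBK method has the same iterates $x_0,\dots,x_N$. If $t\ge4$, every block has orthonormal rows.
\end{theorem}

\begin{proof}
Put $q=1-\mu/\Lambda_t\in(0,1)$. Let $\xi_k=((1-q)q^k)^{1/2}$ for $k<N$ and $\xi_N=q^{N/2}$. Any further coordinates of $x_\star$ are zero. Then $\|\hat e_k\|^2=q^k$ for $k\le N$. We construct $A$, set $b=Ax_\star$, and apply Lemma \ref{lem:tri}.

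\emph{Two blocks.} Here $1-q=4\mu$. Let $A_2=\sqrt\mu\,I_{N+1}$, and let $A_1$ have the rows
$$\frac{v_k-\sqrt q\,v_{k-1}}{1+\sqrt q},\qquad 0\le k<N,\quad v_{-1}=0 .$$
Then $\beta\le1$ and $A^TA\succeq\mu I$. The only nonzero entry of $A_1\hat e_k$ is entry $k$. Its square exceeds $\xi_k^2/4=\mu q^k=\|A_2\hat e_k\|^2$, so (i) and (ii) hold.

\emph{Three or more blocks.} Since $(t-1)/4\le(t-2)/2$, the maximum in \eqref{eq:Lambda} is attained at some $s$ with $2\le s<t$. For $0\le k<N$ define
$$c_k=\frac{v_k}{\xi_k}\quad(k<s),\qquad c_k=\frac{v_k}{\xi_k}-\frac{w_k}{\|w_k\|^2}\quad(k\ge s),\qquad w_k=\sum_{k-s<j<k}\xi_jv_j .$$
For $1\le i\le s$, let block $i$ consist of the rows $c_k/\|c_k\|$ with $k\equiv i\pmod s$. These rows have disjoint supports, so they are orthonormal. We have
$$c_l^T\hat e_l=1,\qquad c_k^T\hat e_l\in[0,1]\quad(l<k<l+s),\qquad c_k^T\hat e_l=0\quad\text{otherwise}.$$
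So each of these blocks has at most one nonzero residual entry at $\hat e_l$.

Let $\Sigma=q^{-1}+\dots+q^{-(s-1)}$, which exceeds $s-1$. Then $\|c_k\|^2=\xi_k^{-2}$ for $k<s$, and $\|c_k\|^2=\xi_k^{-2}(1+1/\Sigma)$ for $k\ge s$. Thus $\|c_k\|$ is strictly increasing in $k$. Among the first $s$ blocks, the one containing row $l$ therefore has the strictly largest residual at $\hat e_l$. Its squared residual is
\begin{equation}\label{eq:level}
\|c_l\|^{-2}>\eta_s\xi_l^2=hq^l,\qquad h=\frac{\mu}{t-s}.
\end{equation}

It remains to define the other $r=t-s$ blocks. If $r=1$, take the block $\sqrt h\,I_{N+1}$. If $r\ge2$, let $\zeta_1,\dots,\zeta_r\in\mathbb R^{r-1}$ be unit vectors forming a regular simplex, so that $\sum_j\zeta_j=0$ and $\sum_j\zeta_j\zeta_j^T=\frac r{r-1}I$. Add $(r-1)(N+1)$ coordinates and take
$$A_{s+j}=\big[\sqrt h\,I_{N+1},\ \sqrt{1-h}\;\zeta_j^T\otimes I_{N+1}\big],\qquad 1\le j\le r .$$
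These blocks have orthonormal rows, and
$$\sum_{j=1}^rA_{s+j}^TA_{s+j}=\operatorname{diag}\Big(\mu I,\ \frac{(1-h)r}{r-1}I\Big)\succeq\mu I .$$
In both cases $\beta=1$, $A^TA\succeq\mu I$ and $\|A_{s+j}\hat e_l\|^2=hq^l$. By \eqref{eq:level}, conditions (i) and (ii) hold. Finally, $t\ge4$ implies $\Lambda_t\ge1>\eta_s$, and hence $r\ge2$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $0<\mu<1/4$. For FM-MRABK with $t\ge2$ and for FM-MRBK with $t\ge3$,
$$\big(1-22(t\mu)^{1/5}\big)\frac{\mu}{\Lambda_t}\le1-\rho(t,\mu)\le\frac{\mu}{\Lambda_t}.$$
\end{corollary}

\begin{proof}
The right inequality follows from Theorem \ref{thm:lower}. The left one is trivial unless $\ell=\lfloor(t\mu)^{-1/5}\rfloor\ge2$. In that case write the factor in \eqref{eq:upper} as $(1+u)^{-1}$. Then $u\le8\ell^4t\mu\le8/\ell$, and Bernoulli's inequality gives
$$1-\rho\ge1-(1+u)^{-1/L}\ge\frac{u}{L(1+u)}\ge\Big(1-\frac7{\ell+6}\Big)^2\Big(1-\frac8{\ell+8}\Big)\frac{\mu}{\Lambda_t}.$$
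The product of the brackets is at least $1-22/(\ell+1)$.
\end{proof}

We now compare this factor with \eqref{eq:sq}. For $s\ge2$,
$$(t-s)\eta_s=(\sqrt t-1)^2-\frac{(s-\sqrt t)^2}{s}.$$
Taking $s$ nearest to $\sqrt t$ shows that $(\sqrt t-1)^2-\frac18\le\Lambda_t\le(\sqrt t-1)^2$ for $t\ge3$, while $\Lambda_2=1/4$. In the cases covered by Corollary \ref{cor:rate}, full memory multiplies the guaranteed decrease $\mu/(t-1)$ by at most $(t-1)/\Lambda_t$. This ratio never exceeds $4$ and tends to $1$ as $t\to\infty$. Table \ref{tab:1} evaluates it for several block numbers used in the experiments of \cite{sunqin}.

\begin{table}[h]
\centering
\caption{Largest possible gain of full memory over the guarantee \eqref{eq:sq}, for $\mu<1/4$.}\label{tab:1}
\begin{tabular}{lllll}
\toprule
$t$ & 3 & 6 & 13 & 61\\
\midrule
$\Lambda_t$ & $1/2$ & $2$ & $27/4$ & $371/8$\\
$(t-1)/\Lambda_t$ & 4.00 & 2.50 & 1.78 & 1.29\\
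\bottomrule
\end{tabular}
\end{table}

\begin{remark}
For $t\ge4$ the example can be given the other normalizations used in \cite{sunqin}. Append to every block the equation $x'=0$ in one new unknown. Then equalize the block sizes with such equations in further new unknowns. The rows have unit norm, $t=\|A\|^2$, and the iterates are unchanged.
\end{remark}

\begin{remark}
For $t\ge3$ the construction also works with $s=2$ and with $(t-2)/2$ in place of $\Lambda_t$. Then $d_k\in\spn\{g_k,d_{k-1}\}$ for $k\ge1$. Error minimization over any search space between $\spn\{g_k,d_{k-1}\}$ and $\spn\{g_0,\dots,g_k\}$ therefore gives the same iterates. So adaptive heavy ball momentum and all longer sliding memories have worst-case factor at least $1-2\mu/(t-2)$ for $\mu<1/4$.
\end{remark}

\begin{remark}
The order in Theorem \ref{thm:two} is sharp. Let $\mu<1/2$, let $Z$ be the lower shift matrix, and put $\lambda=1-\sqrt{2\mu}$, $A=(I-\lambda Z)/\sqrt2$ and $\xi_j=\lambda^j$. Take the even and the odd rows as blocks. Then $\beta\le1$ and $\sigma_{\min}^2(A)\ge\mu$. Lemma \ref{lem:tri} applies, and letting the dimension grow gives $\rho(2,\mu)\ge(1-\sqrt{2\mu})^2$.
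\end{remark}

\section{Lower bound for nonsingular systems}\label{sec:4}

In Theorem \ref{thm:lower}, the bound on $\sigma_{\min}(A)$ comes from blocks that are not selected. This device is unavailable for a nonsingular matrix, since every row submatrix then has smallest singular value at least $\sigma_{\min}(A)$. We show that the order of the lower bound persists nevertheless, for the same numbers of blocks.

\begin{theorem}\label{thm:square}
There are absolute constants $\mu_0,c>0$ with the following property. For $t\ge2$, $0<\mu\le\mu_0$ and $N\ge1$, there is a system in $\mathcal S(t,\mu)$ with a square nonsingular matrix on which the FM-MRABK method satisfies
$$\|e_k\|^2\ge\tfrac12\exp(-c\mu k/t)\,\|e_0\|^2,\qquad 0\le k\le N .$$
If $t\ge3$, the FM-MRBK method satisfies the same bound on this system.
\end{theorem}

\begin{proof}
Steps 1--4 treat $t\in\{2,3\}$. The matrix is a chain of difference equations, in which two equations per period are modified to keep the inverse small.

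\emph{Step 1: an auxiliary matrix.} Let $s\ge4$ be even, and put
$$p=s+4,\qquad \lambda=1-\frac1s,\qquad \varepsilon=\frac1{4\sqrt s}.$$
Choose $K>N$ with $\lambda^{2K}\le\lambda^{2N/s}/16$. Let $Y$ be $\lambda$ times the $K\times K$ lower shift matrix, and let $\tilde U=\varepsilon\sum_{j\ge1}Y^j$. Let $U$ be $\tilde U$ with its first column replaced by zero. Since $\sum_{j\ge1}\lambda^j\le s$,
\begin{equation}\label{eq:U}
\|U\|\le\sqrt s/4,\qquad \|Uv_a\|\le\|\tilde Uv_a\|\le1/4\qquad(0\le a<K).
\end{equation}
The first entries of $y$ and $(I+U)y$ agree, so $\|(I+\tilde U)y\|\le\frac54\|(I+U)y\|$. Moreover,
$$(I+\tilde U)(I-Y)=I-(1-\varepsilon)Y,\qquad (I+\tilde U)^{-1}=I-\varepsilon Y\big(I-(1-\varepsilon)Y\big)^{-1},$$
and $\|(I-(1-\varepsilon)Y)^{-1}\|\le1/\varepsilon$. Hence, for all $y\in\mathbb R^K$,
\begin{equation}\label{eq:Uinv}
\|y\|\le5\sqrt s\,\|(I+U)(I-Y)y\|,\qquad \|y\|\le\tfrac52\|(I+U)y\|.
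\end{equation}

\emph{Step 2: the system.} The unknown is $x=(z_1,\dots,z_p)$ with $z_i\in\mathbb R^K$. Entry $a$ of $z_i$ receives the index $(a,i)$, and the indices are ordered lexicographically. Put
$$y_i=z_i\ \ (i\ne s,p),\qquad y_s=\frac{z_s}{\sqrt s},\qquad y_p=\frac{z_p}{\sqrt s},\qquad y_0=Yy_p,$$
and let $u_i=y_i-y_{i-1}$ for $1\le i\le p$. Define matrices $F_1,F_2$ by
$$F_1x=u_s-U(y_p-y_s),\qquad F_2x=u_p+u_s+(I+U)(y_s-y_0).$$
We have $\|u_i\|\le\sqrt2\|x\|$, and both $\|y_p-y_s\|$ and $\|y_s-y_0\|$ are at most $\sqrt{2/s}\,\|x\|$. By \eqref{eq:U}, $\|F_j\|\le\frac{11}4\sqrt2<4$ for $j=1,2$.

Cholesky factorization gives a lower triangular $C_2$ with $F_2F_2^T+2C_2C_2^T=16I$. The first row of $F_1$ is orthogonal to its other rows, because the first column of $U$ vanishes. Apply the same factorization to those other rows, and place the factor in the lower left $(K-1)\times(K-1)$ corner of a zero matrix. This gives a strictly lower triangular $C_1$ such that $F_1F_1^T+2C_1C_1^T$ is diagonal with entries at most $16$. In particular $\|C_1\|,\|C_2\|<3$.

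Define $Ax=(\phi_1,\dots,\phi_p)$ by
$$\phi_i=u_i\ \ (i\ne s,p),\qquad \phi_s=\frac{F_1x+C_1u_{s+2}}4,\qquad \phi_p=\frac{F_2x+C_2u_2}{12}.$$
With its rows ordered like the unknowns, $A$ is square and lower triangular. The blocks consist of the $\phi_i$ with $i$ in the following sets:
\begin{align*}
t=2:&\quad\{1,\dots,s\},\quad\{s+1,\dots,p\};\\
t=3:&\quad\{2,4,\dots,s\},\quad\{s+2,p\},\quad\{1,3,\dots,p-1\}.
\end{align*}

The matrix $F_1$ involves only $z_{s-1},z_s,z_p$, and $F_2$ involves only $z_{s-1},z_s,z_{p-1},z_p$. Also $u_{s+2}=z_{s+2}-z_{s+1}$ and $u_2=z_2-z_1$. By the choice of $C_1$ and $C_2$, the rows of $\phi_s$ are therefore mutually orthogonal with norms at most $1$, and so are those of $\phi_p$. For $t=3$, any other two rows in a common block have disjoint supports. Thus each of the three blocks has orthogonal rows. For both partitions, $\beta\le\|A\|^2\le4+1+1=6$.

\emph{Step 3: the smallest singular value.} Suppose $\|Ax\|\le1$. Then
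$$\sum_{i\ne s,p}\|u_i\|^2\le1,\qquad\|F_1x\|\le7,\qquad\|F_2x\|\le15 .$$
The definitions give
\begin{align*}
(I+U)(I-Y)y_p&=F_2x-F_1x+u_{s+1}+u_{s+2}+u_{s+3},\\
(I+U)(y_s-y_p)&=F_1x+y_{s-1}-y_p .
\end{align*}
The first identity and \eqref{eq:Uinv} yield $\|y_p\|\le120\sqrt s$. Summing differences from $y_0=Yy_p$ gives $\|y_i\|\le121\sqrt s$ for $i<s$. The second identity then yields $\|y_s\|\le732\sqrt s$, and $\|y_i\|\le\|y_s\|+2$ for $s<i<p$. So $\|y_i\|\le750\sqrt s$ for all $i$, and
$$\|x\|^2\le(3s+2)\cdot750^2s\le(1500s)^2 .$$
Hence $A$ is nonsingular and $\sigma_{\min}(A)\ge1/(1500s)$.

\emph{Step 4: the iterates.} Let $x_0=0$ and $b=Ax_\star$, where $x_\star$ is defined by
$$y_i=(1,\lambda,\dots,\lambda^{K-1})^T,\qquad 1\le i\le p .$$
Let $\hat e_{(a,i)}$ be $x_\star$ with all coordinates before $(a,i)$ set to zero. At $x=\lambda^{-a}\hat e_{(a,i)}$ we have $u_i=v_a$ and $u_j=0$ for $j\ne i$. Since
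$$y_s-y_0=u_1+\dots+u_s,\qquad y_p-y_s=u_{s+1}+\dots+u_p,$$
at most one component of $Ax$ besides $\phi_i$ is nonzero. By \eqref{eq:U} and $\|C_j\|<3$, the two components are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
position & $\phi_i$ & other component\\
\midrule
$i<s$ & $v_a$ & $\|\phi_p\|\le(5/4+3)/12=17/48$\\
$i=s$ & $v_a/4$ & $\|\phi_p\|\le(2+1/4)/12=3/16$\\
$s<i<p$ & $v_a$ & $\|\phi_s\|\le(1/4+3)/4=13/16$\\
$i=p$ & $v_a/12$ & $\|\phi_s\|\le1/16$\\
\bottomrule
\end{tabular}
\end{center}
In each case the other component is strictly smaller than $\phi_i$. It also lies in a different block, for both partitions. So Lemma \ref{lem:tri} applies to FM-MRABK for $t\in\{2,3\}$ and to FM-MRBK for $t=3$.

It follows that $\|e_{ap}\|^2=(3s+2)\sum_{j=a}^{K-1}\lambda^{2j}$. For $k\le N$, take $a=\lceil k/p\rceil\le k/s+1$. Using $\lambda^2\ge9/16$ and $\lambda^2\ge\exp(-3/s)$, we obtain
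\begin{equation}\label{eq:onecopy}
\frac{\|e_k\|^2}{\|e_0\|^2}\ge\lambda^{2a}-\lambda^{2K}\ge\frac12\lambda^{2k/s}\ge\frac12\exp(-3k/s^2).
\end{equation}

\emph{Step 5: general $t$ and $\mu$.} For $t=2$ put $r=1$. For $t\ge3$, take the direct sum of $r=\lfloor t/3\rfloor$ copies of the three-block system, each with its own blocks. Let each remaining block be an equation $x'=0$ in a new unknown. The bounds $\beta\le6$ and $\sigma_{\min}(A)\ge1/(1500s)$ are preserved, and $r\ge t/5$.

A block with the largest residual overall also has the largest residual within its copy. The search space is the direct sum of the search spaces of the copies. The method therefore interleaves the runs of Step 4. After $k\le N$ iterations the copies have made $k_1,\dots,k_r$ steps, with $k_1+\dots+k_r=k$. By \eqref{eq:onecopy} and convexity,
$$\frac{\|e_k\|^2}{\|e_0\|^2}\ge\frac1{2r}\sum_{j=1}^r\exp(-3k_j/s^2)\ge\frac12\exp\Big(-\frac{15k}{ts^2}\Big).$$
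Finally, put $c_0=1/(6\cdot1500^2)$ and $\mu_0=c_0/16$. Let $s$ be the largest even integer with $c_0/s^2\ge\mu$. Then $s\ge4$, the system lies in $\mathcal S(t,\mu)$, and $s^{-2}\le9\mu/(4c_0)$. The theorem follows with $c=34/c_0$.
\end{proof}

Together with \eqref{eq:basic}, Theorem \ref{thm:square} places the worst-case factor on nonsingular systems between $1-c\mu/t$ and $1-\mu/t$. We have not optimized $c$, and we do not obtain the exact constant for this class.

\begin{remark}
For nonsingular $A$, the substitution $x=A^Ty$ turns FM-MRBK into the flexible conjugate gradient method with complete orthogonalization \cite{notay} for $AA^Ty=b$. Its preconditioning step solves the diagonal block with the largest residual. Thus the loss of acceleration that Knyazev and Lashuk \cite{kl} obtained from arbitrarily varying preconditioners already occurs with three fixed block solvers and the Gauss--Southwell rule.
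\end{remark}

\section{Conclusions}\label{sec:5}

We have determined how much error minimization over all earlier directions can improve the maximum residual block Kaczmarz methods in the worst case. It gives square-root acceleration for averaged steps with one block and for exact projections with two blocks. With more blocks, it only changes the constant $t-1$ in \eqref{eq:sq} to $\Lambda_t\approx(\sqrt t-1)^2$, and this constant is exact for fixed $t$ as $\mu\to0$. The order $\mu/t$ persists on square nonsingular systems.

These lower bounds concern methods that select the block at the error-minimizing iterate. They do not cover arbitrary step sizes or selection at other points, as in \cite{apex}. It remains open to find the exact constant for nonsingular systems, and to decide whether the obstruction survives when the partition is drawn at random after the system is fixed.

\end{document}
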